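# When Does the Markov Chain Distributed Particle Filter Use All of Its Sensors? Gaussian Measurements on Vertex-Transitive Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Markov Chain Distributed Particle Filter (MCDPF), each particle takes $k$ random walk steps on a network of $m$ sensors and collects a fraction of the local likelihood at every step. We ask how fast $k$ must grow with $m$ for the filter to recover the optimal posterior in total variation. We treat one measurement update with infinitely many particles, a scalar state, identical Gaussian sensors, and a vertex-transitive network. Up to a factor $(\log m)^{3/2}$, the threshold is $\sqrt m$ times the Hilbert–Schmidt norm of the Green matrix of the network. On periodic grids of dimension one, two and three, its order is exactly $m^{5/2}$, $m^{3/2}$ and $m^{7/6}$. For a flat prior and $k=m^\alpha$, with $\alpha$ strictly between one and the threshold exponent, the mean square error of a posterior sample is $(m/k)^{2/3}$ on a ring and $(m/k)^2$ on a two-dimensional grid, up to factors $m^{o(1)}$. The optimal filter achieves $2/m$.**

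***Index Terms*—Bayesian estimation, distributed estimation, Markov chain, parabolic Anderson model, particle filtering.**

## I. Introduction

Particle methods have been a standard tool for Bayesian filtering since the bootstrap filter [1], and their convergence in the number of particles is well understood [2]. In a sensor network no single node can evaluate the whole likelihood. Distributed particle filters therefore pass summaries along a route [3] or average them by consensus [4].

The MCDPF of Lee and West [5], [6] moves the particles instead. Each particle follows its own random walk and multiplies its weight by a small power of every local likelihood it meets. For a fixed network, fixed measurements, and likelihoods bounded above and away from zero, [6] bounds the root mean square error by $O(k^{-1/2}+N^{-1/2})$. Here $k$ is the number of steps and $N$ the number of particles.

The purpose of deploying $m$ sensors, however, is to reduce the error variance to order $1/m$. In this paper we ask how many steps the MCDPF needs to deliver this gain when the measurements are noisy. One might expect it to be enough for a typical walk to visit all sensors about equally often, which takes order $m^2$ steps on a ring. We show that the threshold on a ring is $m^{5/2}$. The reason is that the weights favor atypical walks, which linger among sensors whose readings happen to agree with the particle.

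Our results concern one measurement update in the limit $N\to\infty$, for a scalar state observed in independent standard Gaussian noise on a vertex-transitive graph. Let $\lambda_1\le\dots\le\lambda_{m-1}$ be the nonzero eigenvalues of the normalized Laplacian, and put

$$
k_-=\sqrt m\,\Big(\sum_{j\ge1}\lambda_j^{-2}\Big)^{1/2},\qquad
k_+=\sqrt m\,\sum_{j\ge1}\frac{\log(2j)}{\sqrt j\,\lambda_j}. \tag{1}
$$

Theorem 10 shows that $k/k_-\to\infty$ is necessary, and $k/k_+\to\infty$ is sufficient, for convergence to the optimal posterior. The two quantities differ by at most a constant times $(\log m)^{3/2}$, and they have the same order on periodic grids of dimension at most three. For a flat prior, Theorem 12 gives the exponent of the error below the threshold in dimensions one and two.

We know of no earlier analysis of the MCDPF as the network grows. The convergence theorem of [7] concerns distributed resampling, and the efficiency results of [8] concern consensus updates as the number of observations per node grows. On a complete graph the MCDPF essentially subsamples the data. Exponentiating a subsampled log-likelihood is known to perturb the posterior [9], [10], but that setting has no network geometry.

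Our starting point is that the MCDPF likelihood is the partition function of a parabolic Anderson model [11], with the squared noise as potential and disorder strength $m/k$. On a grid of side $L$, homogenization at strength $L^{-2}$ is proved in [12]. Our threshold corresponds to the larger strength $L^{d/2-2}$. This is the known white-noise scaling, at which [13] obtains a renormalized limit for $d=2$. Continuum models are treated in [14] for $d\le3$ and in [15], [16] for $d=4$. The arguments here apply to every vertex-transitive graph and use symmetry in place of renormalization. They borrow the idea of differentiating with respect to the disorder from stochastic homogenization [17], and that of perturbing it imperceptibly from [18].

Section II develops the random walk estimates, and Section III defines the filters. Section IV proves the threshold theorem. Section V treats rings and grids, and Section VI concludes.

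## II. Random Walks on Graphs

Let $G$ be a connected vertex-transitive simple graph on $\{1,\dots,m\}$, $m\ge2$, with normalized adjacency matrix $A$. The eigenvalues of $I-A$ are $0=\lambda_0<\lambda_1\le\dots\le\lambda_{m-1}\le2$. The Green matrix $\Gamma$ is the pseudoinverse of $I-A$, and $K=\sum_{j\ge1}\lambda_j^{-1}$ is Kemeny's constant.

Products and functions of vectors are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{osc}a=\max a-\min a$, and

$$|\nabla a|^2(u)=\sum_vA_{uv}(a_u-a_v)^2 .$$

The letters $c,C$ denote positive constants independent of $m$ and $k$.

A function of the matrix $I-A$ commutes with the automorphisms of $G$, so it has constant diagonal. In particular, if $\xi$ is a standard Gaussian vector and $a=\varphi(I-A)\xi$, then for every $u$,

$$
\mathbf E\,a_u^2=\frac1m\sum_{j\ge0}\varphi(\lambda_j)^2,\qquad
\mathbf E\,|\nabla a|^2(u)=\frac2m\sum_{j\ge0}\lambda_j\varphi(\lambda_j)^2. \tag{2}
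$$

The first lemma is an operator version of the forward–backward martingale estimate of Lyons and Zheng [19].

*Lemma 1:* Let $X_1,\dots,X_k$ be a stationary chain whose transition matrix $B$ is reversible with respect to $\nu$. Suppose that $b_{uv}=-b_{vu}$, $f_u=\sum_vB_{uv}b_{uv}$, and $\sum_vB_{uv}b_{uv}^2\le D$ for all $u$. Then for every real $t$, the expectation of $\exp(t\sum_{i=1}^k f_{X_i})$ is at most $e^{kt^2D/2}$.

*Proof:* Put $r_{uv}=(1+t^2b_{uv}^2)^{1/2}-tb_{uv}$, so that $r_{uv}r_{vu}=1$. Since $2|\psi_u\psi_v|\le r_{uv}\psi_u^2+r_{vu}\psi_v^2$, reversibility gives

$$
|\nu(\psi B\psi)|\le\nu\big(\psi^2(1-tf+t^2D/2)\big)\le e^{t^2D/2}\,\nu(\psi^2e^{-tf}).
$$

Thus $T=e^{tf/2}Be^{tf/2}$ has norm at most $e^{t^2D/2}$ on $L^2(\nu)$. Also $\nu(f)=0$ and $|f|\le\sqrt D$, so $\nu(e^{tf})\le e^{t^2D/2}$ by Hoeffding's lemma. The expectation in question equals $\nu(e^{tf/2}\,T^{k-1}e^{tf/2})$. ■

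From now on, $P$ denotes the law of the stationary random walk $X_1,\dots,X_k$ on $G$, and $P[\cdot]$ its expectation. If $M(v,k)$ is the number of visits to $v$, set

$$\beta=m/k,\qquad W_v=\beta M(v,k),$$

so that $\sum_vW_v=m$. For $\ell\in\mathbb R^m$, let $Q=Q_\ell$ be the path law with $dQ/dP\propto e^{-\langle W,\ell\rangle}$, and define

$$
\theta(\ell)=\max_{\psi\ne0}\frac{\langle\psi,A\psi\rangle}{\langle\psi,e^{\beta\ell}\psi\rangle}. \tag{3}
$$

By the Perron–Frobenius theorem, the maximizer $g$ is unique up to scale and can be taken positive and smooth in $\ell$. It satisfies $Ag=\theta e^{\beta\ell}g$. Define

$$
B_{uv}=\frac{A_{uv}g_v}{(Ag)_u},\qquad \nu_u=\frac{g_u(Ag)_u}{\langle g,Ag\rangle},\qquad \omega=\operatorname{osc}\log g .
$$

The chain $B$ is reversible with respect to $\nu$, with Dirichlet form $\mathcal E(\psi)=\frac12\sum_{u,v}\nu_uB_{uv}(\psi_u-\psi_v)^2$. For every node $u$ and edge $uv$,

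$$
m\nu_u\ \text{ and }\ m\nu_uB_{uv}/A_{uv}\ \text{ lie in }\ [e^{-2\omega},e^{2\omega}]. \tag{4}
$$

Finally, put

$$
\Phi(\ell)=\log P\big[e^{-\langle W-\mathbf 1,\ell\rangle}\big],\qquad \Lambda(\ell)=k\log\theta(\ell)+\langle\mathbf 1,\ell\rangle .
$$

*Lemma 2:*

(a) If $\ell\ge0$, then $|\Phi(\ell)-\Lambda(\ell)|\le\log m+\beta\|\ell\|_\infty$.

(b) The function $\Lambda$ is convex and nonnegative, $\Lambda(0)=0$, and its gradient is $\mathbf 1-m\nu$.

(c) The derivative $\dot U$ of $U=\log g$ in a direction $f$ satisfies $(I-B)\dot U=-\beta(f-\nu(f))$.

(d) The density of $Q$ with respect to the stationary $B$-chain is at most $e^{2\omega}$.

*Proof:* Let $s=e^{-\beta\ell/2}$ and $T=\operatorname{diag}(s)A\operatorname{diag}(s)$. Then $P[e^{-\langle W,\ell\rangle}]=m^{-1}\langle s,T^{k-1}s\rangle$. The nonnegative matrix $T$ has norm $\theta$, and $s$ dominates $\min s$ times its unit Perron vector. For $\ell\ge0$ it follows that

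$$m^{-1}e^{-\beta\|\ell\|_\infty}\theta^{k-1}\le P[e^{-\langle W,\ell\rangle}]\le\theta^{k-1}.$$

Together with $e^{-\beta\|\ell\|_\infty}\le\theta\le1$, this proves (a). Letting the path length grow at fixed $\beta$ shows, for any $\ell$, that $\log\theta$ is a limit of convex functions.

Differentiating $\log Ag-\log g=\log\theta+\beta\ell$ gives $(B-I)\dot U=\dot\theta/\theta+\beta f$. Averaging against $\nu$ gives $\dot\theta/\theta=-\beta\nu(f)$. This proves (c) and the gradient formula. Both $\Lambda$ and its gradient vanish at zero, so (b) follows.

For (d), substitute $e^{-\beta\ell}=\theta g/Ag$ into the path weight. The density is then seen to be proportional to $1/\big((Ag)_{X_1}(Ag)_{X_k}\big)$. ■

The next lemma applies Nash's method one scale at a time, as in [20]. Let $J$ be the largest integer with $2^J\le m-1$, and put

$$H_t=e^{-t(I-B)},\qquad t_i=e^4\sum_{l=i}^J\lambda_{2^l}^{-1},\qquad t_{J+1}=0.$$

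*Lemma 3:* Suppose $\omega\le1$. Then $H_t(u,v)\le C2^i/m$ whenever $0\le i\le J+1$ and $t\ge2t_i$. Moreover, $\operatorname{osc}H_tf\le Ce^{-t/t_0}\|f\|_\infty$ for all $t\ge0$.

*Proof:* The spectral projection of $I-A$ onto eigenvalues smaller than $\lambda_j$ has rank at most $j$ and constant diagonal. Its entries are therefore at most $j/m$ in absolute value, and

$$\|\psi\|^2\le\frac jm\|\psi\|_1^2+\lambda_j^{-1}\langle\psi,(I-A)\psi\rangle.$$

By (4),

$$\nu(\psi^2)\le e^6j\,\nu(|\psi|)^2+e^4\lambda_j^{-1}\mathcal E(\psi).$$

Apply this to $\psi_t=H_t(u,\cdot)/\nu$, and let $n(t)=\nu(\psi_t^2)$. Since $n'=-2\mathcal E(\psi_t)$, we have $n'\le-e^{-4}\lambda_jn$ as long as $n\ge2e^6j$. Start from $n(0)\le e^2m$ and take $j=2^J,2^{J-1},\dots$ in turn. This gives $n(t)\le2e^62^i$ for $t\ge t_i$, and the first claim follows by Cauchy–Schwarz.

In particular, $H_{t_0}$ maps $L^2(\nu)$ to $L^\infty$ with norm at most $C$. By (4), the spectral gap of $I-B$ is at least $e^{-4}\lambda_1\ge1/t_0$. These facts give the second claim for $t\ge t_0$, and it is trivial for $t<t_0$. ■

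## III. Particle Filters

Consider a sequence of graphs as above with $m\to\infty$, and step counts $k=k(m)\ge1$. Sensor $v$ observes

$$y_v=x^*+\xi_v,$$

where $x^*\in\mathbb R$ is fixed and the $\xi_v$ are independent standard Gaussian variables. The symbols $\Pr$, $\mathbf E$, $o_p$ and $O_p$ refer to this noise and to any auxiliary variables introduced below. Unless another argument is shown, the objects of Section II are evaluated at

$$\ell=\xi^2/2 .$$

### A. The Optimal Filter

Let $p$ be the predicted density of the state. We assume that $p$ is bounded, does not depend on $m$, and is continuous and positive at $x^*$. The flat prior $p\equiv1$ is allowed. The optimal posterior is

$$\pi_{\rm opt}(dx)\propto p(x)\exp\Big(-\frac12\sum_v(y_v-x)^2\Big)dx .$$

### B. The Markov Chain Distributed Particle Filter

Each particle receives a state drawn from $p$ and an independent walk with law $P$. At each node it visits, it multiplies its weight by the local likelihood raised to the power $2|E(G)|/(kd(v))$, where $d(v)$ is the degree. On a regular graph this power equals $\beta$.

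The weights are normalized over all particles, as in [6, eq. (13)]. They are bounded, so by the law of large numbers the weighted particles converge as $N\to\infty$ to

$$
\pi_k(dx)\propto p(x)\,P\Big[\exp\Big(-\frac12\sum_vW_v(y_v-x)^2\Big)\Big]dx. \tag{5}
$$

For $p\equiv1$ we take (5) as the definition. We call the MCDPF *efficient* if $\|\pi_k-\pi_{\rm opt}\|_{\rm TV}\to0$ in probability.

### C. A Criterion for Efficiency

Put $z=\sqrt m(x-x^*)$. Expanding the square in (5) gives

$$
\frac{d\pi_k}{d\pi_{\rm opt}}\propto\Psi(z):=Q[e^{z\Delta}],\qquad \Delta=\frac{\langle W-\mathbf 1,\xi\rangle}{\sqrt m}. \tag{6}
$$

We will repeatedly use the fact that $Q$ does not depend on the signs of the $\xi_v$.

*Lemma 4:*

(a) Suppose that, with probability tending to one, $\log\Psi(z)\le\varepsilon_m(1+z^2)$ for all $z$, where $\varepsilon_m=o_p(1)$. Then the MCDPF is efficient.

(b) If the MCDPF is efficient, then for every $\varepsilon>0$,

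$$Q\big(\|(W-\mathbf 1)\xi\|>\varepsilon\sqrt m\big)=o_p(1). \tag{7}$$

*Proof:* In the variable $z$, the density $q_m$ of $\pi_{\rm opt}$ is proportional to $p(x^*+z/\sqrt m)e^{-(z-\zeta)^2/2}$, where $\zeta=m^{-1/2}\sum_v\xi_v$ is standard Gaussian. By tightness we may restrict to bounded $\zeta$. For large $m$ we then have $q_m(z)\le Ce^{-z^2/4}$ everywhere and $q_m\ge c$ on $[-2,2]$.

(a) Since $\Psi(z)\Psi(-z)\ge1$, the hypothesis also bounds $|\log\Psi|$. Hence $\int|\Psi-1|q_m\to0$ in probability.

(b) Along any sequence of data for which the total variation distance tends to zero, the convex functions $\Psi/\int\Psi q_m$ tend to one in $L^1[-2,2]$. They therefore converge uniformly on $[-1,1]$. As $\Psi(0)=1$, we get $Q[\cosh\Delta]\to1$.

Thus $\Delta\to0$ in probability under the joint law of $\xi$ and $W\sim Q$. Given $(\ell,W)$, the signs of $\xi$ are independent and uniform. The Paley–Zygmund inequality gives $\Delta^2\ge\|(W-\mathbf 1)\xi\|^2/(2m)$ with conditional probability at least $1/12$, and (7) follows. ■

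## IV. Convergence to Optimal Filtering

### A. Preliminaries

We use four standard facts. Here $\xi'$ is an independent copy of $\xi$.

(F1) *Maurey–Pisier inequality* [21, Theorem 2.2]. If $F$ is a bounded, locally Lipschitz map from $\mathbb R^m$ to a finite-dimensional space with norm $\|\cdot\|_*$, then

$$\mathbf E\|F(\xi)-\mathbf EF(\xi)\|_*\le\tfrac\pi2\,\mathbf E\|DF(\xi)\xi'\|_* .$$

(F2) *Contraction principle* [22, Theorem 4.4]. For independent uniform signs $\epsilon_v$, vectors $x_v$, scalars $a_v$ and any seminorm,

$$\mathbf E\Big\|\sum a_v\epsilon_vx_v\Big\|_*^2\le\|a\|_\infty^2\,\mathbf E\Big\|\sum\epsilon_vx_v\Big\|_*^2 .$$

(F3) *Poincaré inequality* [23]. Under the $m$-fold product of a fixed log-concave density on $\mathbb R$, we have $\operatorname{Var}F\le C\,\mathbf E\|DF\|^2$ with $C$ independent of $m$. For the standard Gaussian density, $C=1$.

(F4) If $Y$ is a quadratic form in a centered Gaussian vector, then $\Pr(Y\ge\mathbf EY)\ge1/60$. If also $Y\ge0$, then $\mathbf Ee^{Y/(4\mathbf EY)}\le\sqrt2$.

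To check (F4), diagonalize the form. The centered variable $Z=Y-\mathbf EY$ satisfies $\mathbf EZ^4\le15(\mathbf EZ^2)^2$, and Hölder's inequality gives $\Pr(Z\ge0)\ge(\mathbf EZ^2)^2/(4\mathbf EZ^4)$. The second bound follows from Jensen's inequality.

### B. Proof of Sufficiency

We first show that the Perron vector $g$ is nearly constant.

*Lemma 5:* We have $\mathbf E\min(\omega,1)\le Ck_+/k$.

*Proof:* For $s\in[0,1]$, let $U_s(\xi)$ be $\log g$ evaluated at $s\xi^2/2$ and normalized to have sum zero. Put $\omega_s=\operatorname{osc}U_s$. We claim that

$$
\mathbf E\big[\mathbf 1_{\{\omega_s\le1\}}\operatorname{osc}(DU_s(\xi)\xi')\big]\le Ck_+/k. \tag{8}
$$

Fix $\xi$ with $\omega_s\le1$, and let $H_t$ be the corresponding semigroup. Put $f=\xi\xi'$ and $M_\xi=m^{-1}\sum_ve^{\xi_v^2/4}\ge1$. By Lemma 2(c),

$$\operatorname{osc}(DU_s(\xi)\xi')\le\beta\int_0^\infty\operatorname{osc}H_tf\,dt .$$

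Let $t\ge4t_i$ and $Y=H_{t/2}f$. As a function of $\xi'$, each $Y_u$ is centered Gaussian. By Lemma 3 and Jensen's inequality, its variance is at most

$$
\frac{C2^i}m\sum_vH_{t/2}(u,v)\xi_v^2\le\frac{4C2^i}m\log(C2^iM_\xi)=:\sigma^2 .
$$

The same two facts applied to $H_tf=H_{t/2}Y$ give

$$
\exp\Big(\frac{\|H_tf\|_\infty^2}{4\sigma^2}\Big)\le\frac{C2^i}m\sum_ve^{Y_v^2/(4\sigma^2)} .
$$

Averaging over $\xi'$ and using Jensen's inequality again,

$$\mathbf E_{\xi'}\|H_tf\|_\infty\le C\sigma\sqrt{i+1}\le CM_\xi(i+1)\sqrt{2^i/m}.$$

Integrate this bound over the intervals $[4t_i,4t_{i-1}]$, and use the second claim of Lemma 3 beyond $4t_0$. We obtain

$$
\mathbf E_{\xi'}\int_0^\infty\operatorname{osc}H_tf\,dt\le\frac{CM_\xi}{\sqrt m}\sum_{i=0}^J\frac{(i+1)2^{i/2}}{\lambda_{2^i}}\le\frac{CM_\xi k_+}m .
$$

The last step uses $\lambda_j\le\lambda_{2^i}$ for $2^{i-1}<j\le2^i$. Since $\mathbf EM_\xi=\sqrt2$, this proves (8).

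Now let $R_s=\min(\omega_s,1)$ and $F_s=(1-R_s)U_s$. Both maps are bounded and locally Lipschitz. Their derivatives in the direction $\xi'$, measured by absolute value and by $\operatorname{osc}$ respectively, are almost everywhere at most twice the integrand in (8).

The vector $\mathbf EF_s$ has sum zero and is invariant under all automorphisms. By transitivity it vanishes. Therefore (F1) gives, with $r_s=\mathbf ER_s$,

$$
\mathbf E[R_s(1-R_s)]=\mathbf E\operatorname{osc}F_s\le Ck_+/k,\qquad\mathbf E|R_s-r_s|\le Ck_+/k .
$$

It follows that $r_s(1-r_s)\le C_1k_+/k$ for all $s$, with $C_1$ an absolute constant. The function $r_s$ is continuous and $r_0=0$. If $C_1k_+/k<1/4$, it can never reach $1/2$, so $r_1\le2C_1k_+/k$. Otherwise the lemma is trivial. ■

*Lemma 6:* If $k/k_+\to\infty$, the MCDPF is efficient.

*Proof:* By Lemma 5, $\omega=o_p(1)$. We work on the event $\{\omega\le1\}$, which depends only on $\ell$. Put $a=m\nu$ and $f=\xi-\nu(\xi)$. Then

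$$
\Delta=\Delta_0+\frac\beta{\sqrt m}\sum_{i=1}^kf_{X_i},\qquad\Delta_0=\frac{\langle a-\mathbf 1,\xi\rangle}{\sqrt m}.
$$

By (4), $\mathbf E[\Delta_0^2\mid\ell]\le(e^{2\omega}-1)^2\|\xi\|^2/m$, so $\Delta_0=o_p(1)$.

The vector $af$ has sum zero, so $h=\Gamma(af)$ solves $(I-A)h=af$. On edges define

$$b_{uv}=\frac{A_{uv}(h_u-h_v)}{m\nu_uB_{uv}} .$$

Then $b$ is antisymmetric, $\sum_vB_{uv}b_{uv}=f_u$, and Lemma 1 applies with $D=e^4\max_u|\nabla h|^2(u)$.

To bound $D$, write $h=\Gamma(a\xi)-\nu(\xi)\Gamma a$. Apply (F2) conditionally on $\ell$, followed by (2) and (F4), to get

$$
\mathbf E\big[\mathbf 1_{\{\omega\le1\}}\max_u|\nabla\Gamma(a\xi)|^2(u)\big]\le e^4\,\mathbf E\max_u|\nabla\Gamma\xi|^2(u)\le\frac{CK\log m}m .
$$

For the other term, Cauchy–Schwarz and (2) give $|\nabla\Gamma a|^2(u)\le2K\|a\|^2/m\le CK$, while $\mathbf E[\mathbf 1_{\{\omega\le1\}}\nu(\xi)^2]\le C/m$. Thus $\beta D=O_p(K\log m/k)$.

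Since $\log m\le C\sqrt{m/j}\,\log(2j)$ for $1\le j\le m$, we have $K\log m\le Ck_+$. Hence $\beta D=o_p(1)$. Lemmas 1 and 2(d) now give, for all $z$,

$$\log\Psi(z)\le2\omega+z\Delta_0+\tfrac12\beta Dz^2,$$

and Lemma 4(a) applies. ■

### C. Proof of Necessity

For small $k$ we cannot assume that $g$ is nearly constant. Instead, we show that efficiency forces $\Lambda(\ell)$ to fluctuate by only $o(\sqrt m)$. We then perturb the noise variances in a way that cannot be reliably detected but changes $\Lambda$ by order $\sqrt m$.

*Lemma 7:* If the MCDPF is efficient, then $\beta\le2$ for large $m$, and $\Lambda(\ell)=c_m+o_p(\sqrt m)$ for some constants $c_m$.

*Proof:* If $k<m/2$, at least half of the $W_v$ vanish. With probability tending to one, the smallest half of the $\xi_v^2$ sum to at least $cm$. By (7), therefore, $k\ge m/2$ for large $m$. By Lemma 2(a), it now suffices to prove the second claim for $\Phi$.

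Use the coordinates $s_v=|\xi_v|+\log|\xi_v|$. At $s=t+\log t$, the logarithmic derivative of their density is $(1+t)^{-2}-t^2/(1+t)$. This is decreasing, so the density is log-concave.

Fix a small $\delta>0$. Applying (F3) to the distance from a set shows that any two events of probability at least $\delta$ contain points $s,s'$ with $\|s-s'\|\le M$, where $M$ depends only on $\delta$. For the corresponding noise values,

$$\big||\xi'_v|-|\xi_v|\big|\le|s_v'-s_v|,\qquad|\xi_v'|\le e^M|\xi_v|.$$

Hence $|\ell_v'-\ell_v|\le e^M|\xi_v||s_v'-s_v|$.

Let $\mathcal G$ be the event on which the left side of (7) is at most $1/2$. Its probability tends to one. If $\ell\in\mathcal G$ and $\ell'$ is as above, Cauchy–Schwarz gives

$$
\Phi(\ell')-\Phi(\ell)=\log Q_\ell\big[e^{-\langle W-\mathbf 1,\ell'-\ell\rangle}\big]\ge-\log2-Me^M\varepsilon\sqrt m .
$$

Take the first event to be the part of $\mathcal G$ where $\Phi$ is at least its $(1-2\delta)$-quantile. Take the second to be the set where $\Phi$ is at most its $2\delta$-quantile. These quantiles then differ by at most $\log2+Me^M\varepsilon\sqrt m$. Since $\varepsilon$ and $\delta$ are arbitrary, the claim holds with $c_m$ a median of $\Phi$. ■

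Let $S=k_-/\sqrt m$ be the Hilbert–Schmidt norm of $\Gamma$. Let $f$ be a centered Gaussian vector, independent of $\xi$, with covariance $\Gamma/S$. The nonzero eigenvalues $\sigma_j=1/(S\lambda_j)$ of this covariance satisfy $\sum_j\sigma_j^2=1$. Consequently $\mathbf Ef_v^2\le m^{-1/2}$. Put $q=f\ell$.

*Lemma 8:* If the MCDPF is efficient, then $\beta\to0$ and $\nu(\ell)=\frac12+o_p(1)$. Moreover,

$$\Lambda(\ell\pm q)-\Lambda(\ell)=o_p(\sqrt m),\qquad m\nu(q)=o_p(\sqrt m). \tag{9}$$

*Proof:* Let $\phi_a$ be the $\mathcal N(0,1+a)$ density. For $|a|,|a'|\le1/2$,

$$\int\frac{\phi_a\phi_{a'}}{\phi_0}=(1-aa')^{-1/2}\le e^{aa'/2+a^2a'^2}. \tag{10}$$

The event $\{\|f\|_\infty\le\frac12,\ \sum_vf_v^4\le M\}$ has probability at least $1-3/M-o(1)$. Restricted to this event, the law of $\sqrt{1+f}\,\xi$ has a density with respect to the law of $\xi$. By (10), the second moment of that density is at most

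$$e^M\,\mathbf Ee^{\langle f,f'\rangle/2}=e^M\prod_j(1-\sigma_j^2/4)^{-1/2}\le2e^M,$$

where $f'$ is an independent copy of $f$. By Cauchy–Schwarz, and since $M$ is arbitrary, events of vanishing probability for $\ell$ also have vanishing probability for $(1\pm f)\ell$. Lemma 7 now gives the first part of (9).

By convexity, $\langle\mathbf 1-m\nu,q\rangle=o_p(\sqrt m)$. Since $f$ has sum zero, $\langle\mathbf 1,q\rangle=\langle f,\ell-\frac12\rangle=O_p(m^{1/4})$. This proves the second part of (9).

The same argument applies with $f$ replaced by the constant vector $m^{-1/2}\mathbf 1$, for which the second moment is $(1-1/m)^{-m/2}\le2$. It gives $\langle\mathbf 1-m\nu,\ell\rangle=o_p(m)$. Hence $\nu(\ell)=\frac12+o_p(1)$ and, by convexity,

$$0\le\Lambda(\ell)\le\langle\mathbf 1-m\nu,\ell\rangle=o_p(m). \tag{11}$$

Suppose that $\beta\to\beta_0\in(0,2]$ along a subsequence. Take $\psi=e^{-\beta\ell}$ in (3). Its entries are independent, bounded, and have mean $(1+\beta)^{-1/2}$. As $G$ has no loops, Chebyshev's inequality gives $\theta\ge(1+\beta_0)^{-1/2}-o_p(1)$. Thus

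$$\frac{\Lambda(\ell)}m\ge\frac12-\frac{\log(1+\beta_0)}{2\beta_0}-o_p(1),$$

which contradicts (11). ■

*Lemma 9:* If the MCDPF is efficient, then $k/k_-\to\infty$.

*Proof:* Otherwise, pass to a subsequence with $k\le C_0k_-$. For a constant $b\in(0,1)$ to be chosen, set

$$\eta=\frac{b\sqrt m}S\,\Gamma f,\qquad\tilde\eta=\eta-\nu(\eta),\qquad\tau=\nu(\tilde\eta^2).$$

By transitivity and (2),

$$
\mathbf E\eta_u^2\le b^2,\qquad\mathbf E\eta_uf_u=\frac b{\sqrt m},\qquad\mathbf E|\nabla\eta|^2(u)=\frac{2b^2}S. \tag{12}
$$

We have $2g_ug_v\le g_u^2+g_v^2$ and $\langle g,Ag\rangle\ge\theta\|g\|^2$, so $\mathbf E[\mathcal E(\eta)\mid\xi]\le b^2/(\theta S)$. Also, $\Lambda\ge0$ gives $\theta\ge e^{-\beta\langle\mathbf 1,\ell\rangle/m}=1-o_p(1)$. With probability tending to one, therefore,

$$\mathbf E[\mathcal E(\eta)\mid\xi]\le2b^2/S. \tag{13}$$

Since $S\ge\sqrt{m-1}/2$, we may assume $\mathcal E(\eta)\le1/2$. We may also assume $\beta\|q\|_\infty\le1$, because $\|q\|_\infty=O_p(m^{-1/4}\log^{3/2}m)$.

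Use the test vectors $g(1\mp\tilde\eta)$ in (3). This gives

$$
\frac{\theta(\ell\pm q)}{\theta(\ell)}\ge\frac{1+\tau-\mathcal E(\eta)}{\nu\big((1\mp\tilde\eta)^2e^{\pm\beta q}\big)} .
$$

Divide the numerator and denominator by $1+\tau$ and take logarithms. Use $\log(1-x)\ge-2x$ on $[0,\frac12]$, $\log(1+x)\le x$, and $e^x\le1+x+x^2$ on $[-1,1]$. Adding the two resulting inequalities yields

$$
\begin{aligned}
&\Lambda(\ell+q)+\Lambda(\ell-q)-2\Lambda(\ell)\\
&\quad\ge\frac{4m\nu(\eta q)-4m\nu(\eta)\nu(q)-2m\beta\,\nu\big((1+\tilde\eta^2)q^2\big)}{1+\tau}-4k\mathcal E(\eta).
\end{aligned}\tag{14}
$$

The second term in the numerator is $o_p(\sqrt m)$ by (9) and (12).

For the third term, convexity of $\Lambda$ shows that $\nu_v$ is nonincreasing in $\ell_v$. Chebyshev's association inequality then gives $\mathbf E\nu(\ell^2)\le\mathbf E\ell_1^2$. Since $\mathbf Ef_v^2\le m^{-1/2}$ and $\mathbf E\eta_v^2f_v^2\le3m^{-1/2}$, this term is $O_p(\beta\sqrt m)=o_p(\sqrt m)$.

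It remains to compare the main terms. Given $\xi$, the variable $m\nu(\eta q)$ is a Gaussian quadratic form with mean $b\sqrt m\,\nu(\ell)$. By (F4) and Lemma 8, it is at least $b\sqrt m/3$ with probability at least $1/60-o(1)$. By (12), (13) and Markov's inequality,

$$\Pr(\tau>1)\le b^2,\qquad\Pr\big(4k\mathcal E(\eta)>b\sqrt m/3\big)\le24C_0b+o(1).$$

Choose $b$ so that $b^2+24C_0b\le1/100$. Then the right side of (14) exceeds $b\sqrt m/4$ with probability bounded away from zero. This contradicts (9). ■

Lemmas 6 and 9 together give the main result.

*Theorem 10:* Consider the model of Section III on any sequence of connected vertex-transitive graphs with $m\to\infty$, and define $k_\pm$ by (1).

(a) If $k/k_+\to\infty$, then $\|\pi_k-\pi_{\rm opt}\|_{\rm TV}\to0$ in probability.

(b) If $\|\pi_k-\pi_{\rm opt}\|_{\rm TV}\to0$ in probability, then $k/k_-\to\infty$.

Moreover, $ck_-\le k_+\le Ck_-(\log m)^{3/2}$.

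*Proof:* Only the last statement remains. Its upper bound is the Cauchy–Schwarz inequality. For the lower bound, monotonicity of the eigenvalues gives $\lambda_j^{-1}\le Ck_+/\sqrt{mj}$. Multiply by $m\lambda_j^{-1}$ and sum over $j$ to get $k_-^2\le Ck_+^2$. ■

## V. Results for Rings and Grids

Let $G=(\mathbb Z/L\mathbb Z)^d$ with $d$ fixed, so that $m=L^d$ and $\lambda_j\asymp(j/m)^{2/d}$. For $d\le3$, both sums in (1) have the order of their first term. This gives the following.

*Corollary 11:* On the periodic grid of dimension $d\le3$, the MCDPF is efficient if and only if $k/m^{1/2+2/d}\to\infty$.

For $d\ge5$, and for vertex-transitive expanders, we have $k_-\asymp m$ and $k_+\asymp m\log m$.

### A. Mean Square Error Below the Threshold

Take $p\equiv1$, and define the mean square error of a posterior sample by

$$\mathrm{MSE}=\mathbf E\int(x-x^*)^2\,\pi_k(dx).$$

The same quantity for $\pi_{\rm opt}$ equals $2/m$.

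*Theorem 12:* Let $d\le3$, $p\equiv1$, and $k=\lceil m^\alpha\rceil$ with $\alpha$ fixed in $(1,\frac12+\frac2d)$. Then

$$\mathrm{MSE}\ge m^{-o(1)}(m/k)^{2d/(4-d)}.$$

If $d\le2$, then also $\mathrm{MSE}\le C(\log m)^6(m/k)^{2d/(4-d)}$.

*Proof:* Put $\mu=\langle W,\xi\rangle/m$. By (5), $\pi_k$ is a mixture of the laws $\mathcal N(x^*+\mu,1/m)$, with mixing law $d\hat Q\propto e^{m\mu^2/2}dQ$. Thus

$$\mathrm{MSE}=1/m+\mathbf E\hat Q[\mu^2]. \tag{15}$$

*Lower bound.* Reweighting by an increasing function of $\mu^2$ increases the mean of $\mu^2$. Averaging over the signs of $\xi$ and applying the Gaussian case of (F3) gives

$$
\mathrm{MSE}\ge\mathbf EQ[\mu^2]\ge\frac1{m^2}\mathbf E\sum_vQ[W_v]^2\xi_v^2\ge\frac1{m^2}\operatorname{Var}\log P[e^{-\langle W,\ell\rangle}] .
$$

By Lemma 2(a),

$$\sqrt{\mathrm{MSE}}\ge\beta^{-1}\sqrt{\operatorname{Var}\log\theta}-C(\log m)/m. \tag{16}$$

Let $R=\lceil(\beta^{-1}\log^2m)^{2/(4-d)}\rceil$ and $\varepsilon=R^{-d/2}$. The restriction on $\alpha$ gives $R\to\infty$ and $R=o(L)$. For a cube $\mathcal C$, let $\theta_{\mathcal C}\le\theta$ be the maximum in (3) over vectors supported in $\mathcal C$.

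Let $\chi$ be the unit vector proportional to $\prod_i\sin(\pi u_i/(R+1))$ on $\{1,\dots,R\}^d$ and zero elsewhere. Its translates satisfy $\sum_z\chi_z(u)^2=1$ and, for neighbors $u,v$,

$$\sum_z\chi_z(u)\chi_z(v)=\cos\frac{\pi}{R+1}.$$

Summing the numerator and denominator of (3) over the vectors $\chi_zg$ shows that some cube of side $R$ has $\log\theta_{\mathcal C}\ge\log\theta-CR^{-2}$. Every such cube lies in one of $n=\lceil L/R\rceil^d$ fixed cubes of side $2R$.

Let $t$ be a median of $\log\theta$. Since $\Lambda\ge0$, we have $t\ge-\beta$ for large $m$. Fix a cube $\mathcal C$ of side $2R$, and let $r=\lceil C\log m\rceil$ with $C$ large. By a union bound, the following two properties hold together with probability at least $1/(4n)$:

- $\log\theta_{\mathcal C}\ge t-CR^{-2}$.
- Every segment of $r$ consecutive sites of $\mathcal C$ in the first coordinate direction contains a site with $\ell_v\ge1$.

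On this event, let $\psi$ be a unit maximizer for $\theta_{\mathcal C}$. Then $\langle\psi,A\psi\rangle\ge\theta_{\mathcal C}\ge1-C\beta$, so the squared increments of $\psi$ over all edges sum to at most $C\beta$. Comparing each site, along a segment, with a site where $\ell_v\ge1$ gives

$$1\le4r\langle\psi,\ell\psi\rangle+Cr^2\beta .$$

Hence $\langle\psi,\ell\psi\rangle\ge1/(8r)$ for large $m$. Now $e^{\beta\ell}-e^{\beta(1-\varepsilon)\ell}\ge\beta\varepsilon\ell$ and $\langle\psi,e^{\beta\ell}\psi\rangle\le1/\theta_{\mathcal C}\le2$. Using $\psi$ as a test vector,

$$
\log\theta_{\mathcal C}((1-\varepsilon)\ell)\ge t-CR^{-2}+\frac{\beta\varepsilon}{16r}\ge t+\frac{\beta\varepsilon}{32r},
$$

where the last step uses $\beta\varepsilon R^2\ge\log^2m$.

Since $\varepsilon^2|\mathcal C|=2^d$, every fixed moment of the likelihood ratio of $\sqrt{1-\varepsilon}\,\xi$ to $\xi$ on $\mathcal C$ is bounded. Hölder's inequality gives, for any $\delta\in(0,\frac12)$,

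$$\Pr\Big(\log\theta_{\mathcal C}(\ell)\ge t+\frac{\beta\varepsilon}{32r}\Big)\ge c_\delta\,n^{-1-\delta}.$$

The grid contains at least $cn$ disjoint cubes of side $2R$, and their noises are independent. So $\log\theta$ exceeds its median by $\beta\varepsilon/(32r)$ with probability at least $c_\delta m^{-\delta}$. Therefore

$$\operatorname{Var}\log\theta\ge c_\delta m^{-\delta}(\beta\varepsilon/r)^2.$$

Substituting in (16) and letting $\delta\to0$ proves the lower bound.

*Upper bound.* Let $d\le2$, and now set $R=\beta^{-2/(4-d)}$, $\varepsilon=R^{-d/2}$ and $s=R^{-2}$. Let $\varphi$ be either $\xi$ or $\ell-\frac12$. Write

$$\varphi=sh+(I-A)h,\qquad h=(sI+I-A)^{-1}\varphi .$$

From $\lambda_j\asymp(j/m)^{2/d}$ we have

$$
\frac1m\sum_{j\ge0}\frac{s^2}{(s+\lambda_j)^2}\le C\varepsilon^2,\qquad\frac1m\sum_{j\ge0}\frac{\lambda_j}{(s+\lambda_j)^2}\le CR^{2-d}\log m .
$$

By (2), these sums control the squared coefficient norms of the linear forms $sh_u$ and $h_u-h_v$ for neighbors $u,v$. The entries of $\varphi$ are independent, centered and subexponential. Bernstein's inequality therefore gives, with probability at least $1-m^{-5}$,

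$$\|sh\|_\infty\le C\varepsilon\log m,\qquad\max_u|\nabla h|^2(u)\le CR^{2-d}\log^3m .$$

Apply Lemma 1 with $B=A$ and $b_{uv}=h_u-h_v$, and note that $\beta R^{2-d}=\varepsilon$. For both choices of $\varphi$ and all real $t$,

$$\log P[e^{t\langle W,\varphi\rangle}]\le m\gamma(|t|+t^2),\qquad\gamma=C\varepsilon\log^3m. \tag{17}$$

Taking $\varphi=\xi$ and averaging over $t\sim\mathcal N(0,1/(4m\gamma))$ gives $P[e^{m\mu^2/(8\gamma)}]\le3e^{m\gamma}$.

The density of $\hat Q$ with respect to $P$ is proportional to $\exp(-\langle W,\ell-\frac12\rangle+m\mu^2/2)$. By (17) and Jensen's inequality, its normalizing constant is at least $e^{-2m\gamma}$. Once $\gamma\le1/16$, Cauchy–Schwarz gives

$$
\hat Q[e^{m\mu^2/(32\gamma)}]\le e^{2m\gamma}\,P[e^{-2\langle W,\ell-1/2\rangle}]^{1/2}\,P[e^{m\mu^2/(8\gamma)}]^{1/2}\le2e^{6m\gamma}.
$$

By Jensen's inequality, $\hat Q[\mu^2]\le C\gamma^2$. On the exceptional event we use $\mu^2\le\|\xi\|_\infty^2$, which contributes $O(m^{-2})$ to (15). As $1/m\le\varepsilon^2$, the upper bound follows. ■

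For example, on a ring with $k=m^2$ the error is $m^{-2/3+o(1)}$. The optimal filter reaches this accuracy with only $m^{2/3+o(1)}$ sensors.

### B. Comparison With a Shared Walk

Suppose instead that all particles follow one common walk with law $P$, independent of the noise. The limiting posterior is then (5) without the average over $P$, so the weights cannot favor one walk over another.

*Proposition 13:* In the model of Section III, on any sequence of connected vertex-transitive graphs, the shared-walk posterior converges to $\pi_{\rm opt}$ in total variation, in probability, whenever $k/K\to\infty$.

*Proof:* Now $\Psi(z)=e^{z\Delta}$ with $W$ independent of $\xi$. Expanding $W$ in the eigenvectors of $A$ gives

$$
\mathbf EP[\Delta^2]=\frac1mP\big[\|W-\mathbf 1\|^2\big]=\frac1{k^2}\sum_{j\ge1}\sum_{i,i'=1}^k(1-\lambda_j)^{|i-i'|}\le\frac{2K}k .
$$

Thus $\Delta\to0$ in probability, and the proof of Lemma 4(a) applies. ■

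Table I compares the two schemes. In each row, independent walks require polynomially more steps than a shared walk.

**TABLE I.** Scales that $k$ must exceed by a diverging factor

| Periodic grid | Independent walks (necessary and sufficient) | Shared walk (sufficient) |
|---|---|---|
| $d=1$ | $m^{5/2}$ | $m^2$ |
| $d=2$ | $m^{3/2}$ | $m\log m$ |
| $d=3$ | $m^{7/6}$ | $m$ |

## VI. Conclusion

For identical Gaussian sensors on a vertex-transitive network, we determined how many steps the MCDPF needs to reproduce the optimal measurement update. The answer is $\sqrt m\,\|\Gamma\|_{\rm HS}$ up to a factor $(\log m)^{3/2}$, with no logarithmic gap on periodic grids of dimension at most three. On these grids the threshold lies well beyond the time at which a typical walk has sampled the sensors evenly.

The analysis covers a single update with globally normalized weights and infinitely many particles. The negative results therefore describe an error that persists as $N\to\infty$, while the positive results do not say how large $N$ must be. We have not treated repeated updates with resampling inside each node, or sensors with state-dependent noise. Closing the logarithmic gap in Theorem 10 and proving a matching upper bound in Theorem 12 for $d=3$ also remain open.
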